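# Preconditioners for convex quadratic SDP without strict complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Interior-point methods for convex quadratic semidefinite programming solve a dense augmented equation at every iteration. Toh constructed constraint preconditioners that keep its spectrum in a fixed positive interval along the central path, assuming strict complementarity and a definiteness condition on the optimal face. We consider strictly feasible problems with independent constraints, and iterates in a wide neighborhood of the central path whose residuals are of the order of the gap $\mu$. We prove that Toh's conclusion holds if and only if the second-order sufficient condition holds. Whether or not it holds, the smallest preconditioned eigenvalue has the exact order $1/(1+\omega_1(\mu)^2/\mu)$, where $\omega_1(\mu)$ is the diameter of the set of $\mu$-optimal solutions. We also give an exact criterion for the positive definite block diagonal preconditioner, and construct a two-term Kronecker preconditioner that needs no rank estimate. For problems with multiple solutions and quadratic growth, $O(\log(1/\mu))$ evaluations of the quadratic operator restore a bounded spectrum at feasible iterates. In high dimension, deterministic methods that only evaluate this operator cannot avoid the logarithm.

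## 1 Introduction

The subject of this paper is the convex quadratic semidefinite program (QSDP)

$$\min_X\ f(X):=\tfrac12X\bullet\mathcal Q(X)+C\bullet X\quad\text{subject to}\quad \mathcal A(X)=b,\ \ X\succeq0. \tag{1}$$

Here $\mathcal Q$ is self-adjoint and positive semidefinite on the space $\mathcal S^n$ of symmetric matrices, $\mathcal A:\mathcal S^n\to\mathbb R^m$ is linear, and $1\le m<\bar n:=n(n+1)/2$.

Our notation is as follows. For symmetric $U,V$, put $U\circledast V(H)=(UHV+VHU)/2$. Null spaces and ranges are written $\mathcal N(\cdot)$ and $\mathcal R(\cdot)$. A matrix relation "on" a subspace refers to the quadratic forms restricted to it. For sequences of positive semidefinite matrices or operators, $U^k\asymp V^k$ means that $c_1V^k\preceq U^k\preceq c_2V^k$ for large $k$. Positive constants $c,c_1,c_2$, and those in $O(\cdot)$ and $\Theta(\cdot)$, do not depend on $k$.

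The dual of (1) is

$$\max_{X,y,S}\ -\tfrac12X\bullet\mathcal Q(X)+b^Ty\quad\text{subject to}\quad \mathcal A^Ty-\mathcal Q(X)+S=C,\ \ S\succeq0. \tag{2}$$

When $\mathcal Q=U\circledast U$, an interior-point direction can be found from an $m\times m$ system [16]. In general one faces a dense system of order $\bar n+m$, for which Toh [14] designed three classes of preconditioners. The strongest result there, Theorem 4.4(b), says that a class of constraint preconditioners has a spectrum bounded independently of the barrier parameter. It needs no nondegeneracy, but it has three hypotheses:

- the iterates lie exactly on the central path;
- the limit $(X^*,y^*,S^*)$ is strictly complementary;
- $\mathcal Q+\rho\mathcal A^T\mathcal A$ is positive definite on $\{H:\mathcal R(H)\subset\mathcal R(X^*)\}$, where $\rho\ge0$ is a parameter.

Strict complementarity splits the eigenvalues of the scaling matrix into two clusters. The same splitting underlies the preconditioners for linear SDP of Toh and Kojima [15], Zhang and Lavaei [18], and Chiu and Zhang [5]. The last paper allows iterates off the central path, but assumes strict complementarity and a strengthened form of primal uniqueness. Okuno's analysis of the Newton equation for degenerate nonlinear SDP [11] also assumes strict complementarity. For semismooth Newton systems, the usual substitute is the strong second-order sufficient condition together with nondegeneracy [13].

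Our contributions are the following. They assume strict feasibility and surjectivity of $\mathcal A$, and concern iterates in a wide neighborhood with residuals $O(\mu)$.

1. The conclusion of Toh's theorem holds exactly when the ordinary second-order sufficient condition holds. Neither strict complementarity nor the strong second-order condition is needed. When the condition fails, we find the exact rate of deterioration (Theorem 4.1).
2. We give an exact criterion for the positive definite block diagonal class (Theorem 4.2). Under the second-order condition, we do the same for Toh's remaining class (Theorem 4.3).
3. For a shifted preconditioner, we bound every eigenvalue from both sides at each feasible iterate, with explicit constants (Theorem 5.1). We also give a two-term Kronecker preconditioner that obeys the criterion of item 1 without an eigenvalue decomposition or a rank estimate (Theorem 5.2).
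4. For multiple solutions with quadratic growth, a filter of degree $O(\log(1/\mu))$ gives a bounded spectrum at feasible iterates (Theorem 5.3). This covers all remaining strictly complementary problems. A logarithmic lower bound holds for deterministic black-box methods in high dimension (Theorem 5.4).

The proofs compare the augmented matrix with the level sets of $f$. Approximating level sets by barrier ellipsoids is a classical idea [10], which Xiong and Freund [17] used to study the conditioning of conic linear programs. The equivalence of second-order conditions and quadratic growth is also classical [3]. We prove the versions that we need.

Section 2 sets up the augmented equation and Section 3 studies its conditioning. Section 4 treats the three classes of [14]. Section 5 treats preconditioners that need no partition of the eigenvalues. Examples are in Section 6, and Section 7 concludes.

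## 2 Computation of search direction

An *iterate* is a triple $(X,y,S)$ with $X,S\succ0$. Its gap is $\mu=X\bullet S/n$, and its residuals are

$$R_p=b-\mathcal A(X),\qquad R_d=C+\mathcal Q(X)-\mathcal A^Ty-S.$$

It is *feasible* if both residuals vanish. For $\gamma\in(0,1]$, it is *$\gamma$-central* if $\lambda_{\min}(XS)\ge\gamma\mu$.

Let $W\succ0$ solve $WSW=X$, and fix $\rho\ge0$. As in [14], the Nesterov–Todd direction comes from a linear system with the matrix

$$\mathcal B=\begin{bmatrix}-\mathcal K&\mathcal A^T\\ \mathcal A&0\end{bmatrix},\qquad \mathcal K=\mathcal D+\mathcal Q+\rho\mathcal A^T\mathcal A,\qquad \mathcal D=W^{-1}\circledast W^{-1}.$$

Write $W^{-1}=P\,\mathrm{diag}(d_1,\dots,d_n)P^T$, with $P$ orthogonal and $d_1\le\dots\le d_n$. With $\widetilde H=W^{-1/2}HW^{-1/2}$, we have

$$H\bullet\mathcal D(H)=\|\widetilde H\|_F^2=\sum_{i,j}d_id_j\,(P^THP)_{ij}^2. \tag{3}$$

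The square of $\Sigma:=W^{-1/2}XW^{-1/2}=W^{1/2}SW^{1/2}$ is similar to $XS$. At a $\gamma$-central iterate, therefore,

$$\|\Sigma\|_F^2=n\mu,\qquad \Sigma\succeq\sqrt{\gamma\mu}\,I. \tag{4}$$

For an operator $\mathcal H\succ0$, the associated constraint preconditioner is

$$\Psi(\mathcal H)=\begin{bmatrix}-\mathcal H&\mathcal A^T\\ \mathcal A&0\end{bmatrix}.$$

We need two standard facts about such matrices. The second is the finite-dimensional form of Brezzi's conditions [4].

**Lemma 2.1** ([8, Theorem 2.1]). *Let $\mathcal A$ be surjective. Then $\Psi(\mathcal H)^{-1}\mathcal B$ has $2m$ eigenvalues equal to $1$. The others are the generalized eigenvalues $\theta_1\le\dots\le\theta_{\bar n-m}$ of the pair of forms $(\mathcal K,\mathcal H)$ on $\mathcal N(\mathcal A)$.*

If the $\theta_j$ stay in a fixed positive interval, the projected conjugate gradient method [7] reduces the error in the $\mathcal K$-norm by any fixed factor in a bounded number of steps.

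**Lemma 2.2.** *Consider a sequence of matrices $T=\begin{bmatrix}-N&B^T\\ B&0\end{bmatrix}$ with $N\succeq0$. Both $T$ and $T^{-1}$ are bounded if and only if $N$ and $B$ are bounded, $N\succeq cI$ on $\mathcal N(B)$, and $BB^T\succeq cI$, for some $c>0$.*

*Proof.* Suppose that $T$ and $T^{-1}$ are bounded. Applying $T$ to $[0;z]$ gives $\|B^Tz\|\ge c\|z\|$. Applying it to $[x;0]$ with $Bx=0$ gives $c^2\|x\|^2\le\|Nx\|^2\le\|N\|\,x^TNx$.

Conversely, consider $T[x;z]=[g;h]$. The second row bounds the component of $x$ orthogonal to $\mathcal N(B)$. The projection of the first row onto $\mathcal N(B)$ bounds the other component. The first row then bounds $B^Tz$, and hence $z$. ∎

## 3 Conditioning of the augmented matrix

The following assumption, which is Assumption A2 of [14], is in force from now on.

**Assumption A.** Problems (1) and (2) are strictly feasible, and $\mathcal A$ is surjective.

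Then the central path and optimal triples exist [14, Section 3]. Fix a feasible iterate $(X^\circ,y^\circ,S^\circ)$. Let $f^*$ be the optimal value, and put

$$L(t)=\{Y\succeq0:\ \mathcal A(Y)=b,\ f(Y)\le f^*+t\}.$$

This set is compact, because $f(Y)\ge f(X^\circ)+S^\circ\bullet(Y-X^\circ)$ for feasible $Y$.

For any optimal triple $(X^*,y^*,S^*)$ and any feasible $Y$,

$$f(Y)-f^*=S^*\bullet Y+\tfrac12(Y-X^*)\bullet\mathcal Q(Y-X^*). \tag{5}$$

Hence all primal solutions have the same multipliers. We choose $X^*$ and $S^*$ of maximal ranks $r$ and $s$. By convexity, their ranges contain those of all other optimal $X$ and $S$. We allow $r+s<n$.

**Definition 3.1.** Let
$$\mathcal C=\{H\in\mathcal S^n:\ \mathcal A(H)=0,\ \ S^*H=0,\ \ H\succeq0\text{ on }\mathcal N(X^*)\}.$$
We consider two conditions.

**(SO)** $\mathcal C\cap\mathcal N(\mathcal Q)=\{0\}$.

**(CQ)** If $G=\mathcal A^Tz$ satisfies $X^*G=0$ and $G\succeq0$ on $\mathcal N(S^*)$, then $z=0$.

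These are the second-order sufficient condition and the strict Robinson constraint qualification for (1); see [3, 6].

**Remark 3.1.** If $r+s=n$, then $\mathcal C$ is the subspace $\{H\in\mathcal N(\mathcal A):\mathcal R(H)\subset\mathcal R(X^*)\}$. In that case (SO) follows from the definiteness hypothesis of [14], and is equivalent to it when $\rho>0$. Also, (CQ) is then primal nondegeneracy in the sense of [1].

**Definition 3.2.** A sequence of iterates $(X^k,y^k,S^k)$ is *admissible* if $\mu_k\to0$, its members are $\gamma$-central for a fixed $\gamma$, and $\|R_p^k\|_2+\|R_d^k\|_F=O(\mu_k)$.

A superscript $k$ marks objects built from the $k$th iterate. We omit it from $d_i$ and $\theta_j$.

**Lemma 3.1.** *An admissible sequence is bounded and has the following properties.*

*(a) For large $k$, there are feasible iterates $(\hat X^k,\hat y^k,\hat S^k)$ within distance $O(\mu_k)$ of it that form an admissible sequence, with $\hat\mu_k=\Theta(\mu_k)$ and $\hat{\mathcal K}^k\asymp\mathcal K^k$.*

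*(b) $X^k\bullet S^*+X^*\bullet S^k=O(\mu_k)$.*

*(c) All $d_i$ lie in $[c_1\sqrt{\mu_k},\,c_2/\sqrt{\mu_k}]$. Moreover, $d_i=\Theta(\sqrt{\mu_k})$ for $i\le r$, and $d_i=\Theta(1/\sqrt{\mu_k})$ for $i>n-s$. In any accumulation point of $P^k$, the first $r$ columns span $\mathcal R(X^*)$ and the last $s$ columns span $\mathcal R(S^*)$.*

*Proof.* Two triples with zero residuals satisfy
$$(X-X')\bullet(S-S')=(X-X')\bullet\mathcal Q(X-X')\ge0. \tag{6}$$
The residuals of $w^k=(X^k,y^k,S^k)$ can be removed by adding a correction $E^k=(E_X^k,E_y^k,E_S^k)=O(\mu_k)$. Applying (6) to $w^k+E^k$ and $w^\circ=(X^\circ,y^\circ,S^\circ)$ gives
$$X^k\bullet(S^\circ-E_S^k)+S^k\bullet(X^\circ-E_X^k)\le O(1).$$
Thus $X^k$ and $S^k$ are bounded, and so is $y^k$. By centrality, $X^k,S^k\succeq c\mu_kI$. By (4),
$$X^k\asymp\sqrt{\mu_k}\,W^k,\qquad S^k\asymp\sqrt{\mu_k}\,(W^k)^{-1}. \tag{7}$$

(a) Put $\hat w^k=(1-a\mu_k)(w^k+E^k)+a\mu_kw^\circ$. For a large fixed $a$ and all large $k$,
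$$(1-a\mu_k)X^k\preceq\hat X^k\preceq X^k+O(\mu_k)I.$$
So $\hat X^k\asymp X^k$, and likewise $\hat S^k\asymp S^k$. It follows that $\hat\mu_k$ and $\lambda_{\min}(\hat X^k\hat S^k)$ are both $\Theta(\mu_k)$. Now (7), applied to both sequences, gives $\hat W^k\asymp W^k$. Hence $\hat{\mathcal K}^k\asymp\mathcal K^k$.

(b) Apply (6) to $\hat w^k$ and the optimal triple.

(c) The first claim follows from (7) and boundedness. By (b) and (7), $(W^k)^{-1}\bullet X^*=O(\sqrt{\mu_k})$, so $X^*\preceq c\sqrt{\mu_k}\,W^k$. Accumulation points of $X^k$ are optimal, so their ranges lie in $\mathcal R(X^*)$. Together with (7), this shows that every accumulation point of $\sqrt{\mu_k}\,W^k$ has range exactly $\mathcal R(X^*)$. In the same way, every accumulation point of $\sqrt{\mu_k}\,(W^k)^{-1}$ has range $\mathcal R(S^*)$. The remaining claims follow. ∎

For $1\le j\le\bar n-m$, let $\omega_j(t)$ be the largest radius of a $j$-dimensional Frobenius ball, centered at $0$, that lies in $L(t)-L(t)$. Thus $\omega_1(t)$ is the diameter of $L(t)$. Shrinking $L(t)$ towards $X^*$ shows that
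$$a\,\omega_j(t)\le\omega_j(at)\le\omega_j(t)\qquad(0\le a\le1). \tag{8}$$
Let $\ell_1\le\dots\le\ell_{\bar n-m}$ be the eigenvalues of the form $\mathcal K$ on $\mathcal N(\mathcal A)$.

**Theorem 3.1.** *At a feasible $\gamma$-central iterate, the ellipsoid $\mathcal E=\{H\in\mathcal N(\mathcal A):H\bullet\mathcal K(H)\le1\}$ satisfies*
$$\sqrt{\gamma\mu}\;\mathcal E\ \subset\ L(n\mu)-L(n\mu)\ \subset\ n\sqrt{12\mu/\gamma}\;\mathcal E. \tag{9}$$
*Consequently, for every $j$,*
$$\frac{\gamma\mu}{\omega_j(n\mu)^2}\le\ell_j\le\frac{12n^2\mu}{\gamma\,\omega_j(n\mu)^2}. \tag{10}$$
*Along any admissible sequence, $\ell_j=\Theta(\mu_k/\omega_j(\mu_k)^2)$.*

*Proof.* Since $\nabla f(X)=S+\mathcal A^Ty$, convexity gives
$$S\bullet Y\le n\mu+f(Y)-f(X)\quad\text{for feasible }Y. \tag{11}$$
In particular, $f(X)\le f^*+n\mu$.

Let $H\in\sqrt{\gamma\mu}\,\mathcal E$. By (3) and (4), $X\pm H\succeq0$ and $|S\bullet H|=|\Sigma\bullet\widetilde H|\le\sqrt n\,\mu$. Since $n\ge2$,
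$$f(X\pm H)=f(X)\pm S\bullet H+\tfrac12H\bullet\mathcal Q(H)\le f^*+\big(n+\sqrt n+\tfrac12\big)\mu\le f^*+2n\mu.$$
The two points $(X^*+X\pm H)/2$ therefore lie in $L(n\mu)$. Their difference is $H$.

Conversely, let $H=Y_1-Y_2$ with $Y_1,Y_2\in L(n\mu)$. By (4) and (11),
$$\|\widetilde Y_i\|_F\le\operatorname{tr}\widetilde Y_i\le\frac{S\bullet Y_i}{\sqrt{\gamma\mu}}\le2n\sqrt{\mu/\gamma}.$$
As $\widetilde Y_1\bullet\widetilde Y_2\ge0$, we get $H\bullet\mathcal D(H)\le8n^2\mu/\gamma$. In addition,
$$H\bullet\mathcal Q(H)=4f(Y_1)+4f(Y_2)-8f\big(\tfrac12(Y_1+Y_2)\big)\le8n\mu\le4n^2\mu/\gamma.$$
This proves (9).

By the Courant–Fischer theorem, the largest centered $j$-dimensional ball in $\mathcal E$ has radius $\ell_j^{-1/2}$, which gives (10). The last claim follows from Lemma 3.1(a) and (8). ∎

The next two statements specialize the second-order theory of [3] to (1).

**Lemma 3.2.** *For every $H\in\mathcal C$ and $\varepsilon>0$, there is $J\in\mathcal N(\mathcal A)$ such that $S^*\bullet J\le\varepsilon$ and $X^*+tH+t^2J\succeq0$ for all small $t>0$.*

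*Proof.* If $r=n$, take $J=0$. Otherwise choose an orthonormal basis in which $X^*=\mathrm{diag}(\Lambda,0)$ with $\Lambda\succ0$. Put $F=H_{12}^T\Lambda^{-1}H_{12}$, with $F=0$ if $r=0$. The SDP
$$\inf\{S^*\bullet J:\ \mathcal A(J)=0,\ J_{22}\succeq F\}$$
is strictly feasible, as a large multiple of $X^\circ-X^*$ shows. Its dual is
$$\sup\{Z\bullet F:\ Z\succeq0,\ S^*-\mathrm{diag}(0,Z)\in\mathcal R(\mathcal A^T)\},$$
and $Z=S^*_{22}$ is feasible for it.

For every dual feasible $Z$, the matrix $\mathrm{diag}(0,Z)$ is an optimal slack of (2). Its range therefore lies in $\mathcal R(S^*)\subset\mathcal N(H)$. This gives $H_{12}Z=0$ and $Z\bullet F=0$. By strong duality, the infimum is $0$.

So there is a feasible $J$ with $J_{22}\succ F$ and $S^*\bullet J\le\varepsilon$. The Schur complement of the leading block of $X^*+tH+t^2J$ is $tH_{22}+t^2(J_{22}-F)+O(t^3)$. It is positive definite for small $t>0$. ∎

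We will use the following inequality, obtained by writing $UV=U^{1/2}(U^{1/2}V^{1/2})V^{1/2}$:
$$\|UV\|_F^2\le\|U\|_2\|V\|_2\;U\bullet V\qquad(U,V\succeq0). \tag{12}$$

**Proposition 3.1.** *(a) If (SO) holds, then for each $t_0>0$ there is $\alpha>0$ such that $f(Y)-f^*\ge\frac\alpha2\|Y-X^*\|_F^2$ on $L(t_0)$. In particular, $\omega_1(t)^2=O(t)$ as $t\downarrow0$.*

*(b) If (SO) fails, then $\omega_1(t)^2/t\to\infty$ as $t\downarrow0$.*

*Proof.* (a) Otherwise there are $Y_k\in L(t_0)$ with $t_k=\|Y_k-X^*\|_F>0$ and $(f(Y_k)-f^*)/t_k^2\to0$. Let $H$ be an accumulation point of $(Y_k-X^*)/t_k$. Then $\mathcal A(H)=0$, and $H\succeq0$ on $\mathcal N(X^*)$. By (5), $\mathcal Q(H)=0$ and $S^*\bullet Y_k=o(t_k^2)$. Then (12) gives $S^*H=0$. Since $\|H\|_F=1$, this contradicts (SO).

(b) Take $H\in\mathcal C\cap\mathcal N(\mathcal Q)$ of norm one, any $\varepsilon>0$, and $J$ from Lemma 3.2. By (5), $X^*+tH+t^2J\in L(2\varepsilon t^2)$ for small $t>0$. Hence $\liminf_{t\downarrow0}\omega_1(t)^2/t\ge1/(2\varepsilon)$. ∎

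## 4 Preconditioners for the augmented matrix

In this section, $(X^k,y^k,S^k)$ is any admissible sequence. Partition $(P^k)^TH P^k$ after its first $r$ rows and columns. Following [14], let $\mathcal H^k$ act separately on the leading, off-diagonal and trailing blocks, through self-adjoint operators satisfying

$$\mathcal H_1^k\asymp I,\qquad \mathcal H_2^k\asymp I,\qquad \mathcal D_3^k\preceq\mathcal H_3^k\preceq\mathcal D_3^k+cI. \tag{13}$$

Here $\mathcal D_3^k$ is the part of $\mathcal D^k$ that acts on the trailing block. This is condition (28) of [14]. It makes sense without strict complementarity.

### 4.1 Part I

Our main result concerns the constraint preconditioner $\Psi(\mathcal H^k)$.

**Theorem 4.1.** *Let Assumption A hold, let the iterates be admissible, and let $\mathcal H^k$ satisfy (13).*

*(a) If (SO) holds, then the spectrum of $\Psi(\mathcal H^k)^{-1}\mathcal B^k$ lies in a fixed interval $[c_1,c_2]\subset(0,\infty)$ for large $k$.*

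*(b) If (SO) fails, then its smallest eigenvalue tends to $0$.*

*In both cases,*
$$\lambda_{\min}\big(\Psi(\mathcal H^k)^{-1}\mathcal B^k\big)=\Theta\!\left(\frac1{1+\omega_1(\mu_k)^2/\mu_k}\right). \tag{14}$$

*Proof.* (a) We have $\hat X^k\in L(n\hat\mu_k)$. Proposition 3.1(a) and Lemma 3.1(a) therefore give
$$\|X^k-X^*\|_F=O(\sqrt{\mu_k}). \tag{15}$$
So the $n-r$ smallest eigenvalues of $X^k$ are $O(\sqrt{\mu_k})$. By (7), $d_i\ge c$ for $i>r$. Combining this with Lemma 3.1(c), we obtain
$$\begin{aligned}d_id_j&=O(1)&&\text{if }\min(i,j)\le r,\\ d_id_j&\ge c&&\text{if }\min(i,j)>r\ \text{ or }\ \max(i,j)>n-s.\end{aligned} \tag{16}$$
By (3), (13) and (16),
$$\mathcal H^k\asymp\mathcal D^k+I. \tag{17}$$
Theorem 3.1 and Proposition 3.1(a) give $\ell_1\ge c$. Hence, on $\mathcal N(\mathcal A)$,
$$\mathcal K^k\asymp\mathcal K^k+I\asymp\mathcal D^k+I\asymp\mathcal H^k.$$
Lemma 2.1 now proves (a), and both sides of (14) are $\Theta(1)$.

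(b) Put $\tau_k=\mu_k/\omega_1(\mu_k)^2$, which tends to $0$ by Proposition 3.1(b). It suffices to show that $\theta_1=\Theta(\tau_k)$. By (13), $\mathcal H^k\preceq c(\mathcal K^k+I)$. Theorem 3.1 then gives $\theta_1\ge c_1\tau_k$.

For the upper bound, choose $Y_k\in L(n\hat\mu_k)$ with $t_k:=\|Y_k-X^*\|_F\ge\omega_1(n\hat\mu_k)/2$. Put $H_k=(Y_k-X^*)/t_k$. By (8), (9) and Lemma 3.1(a),
$$H_k\bullet\mathcal K^k(H_k)=O(\tau_k).$$
It remains to show that $H_k\bullet\mathcal H^k(H_k)$ is bounded away from $0$.

Suppose that it tends to $0$ along a subsequence on which $H_k\to H$ and $P^k$ converges. The first two conditions in (13) and Lemma 3.1(c) give $X^*H=0$. Since $Y_k\succeq0$, we also have $H\succeq0$ on $\mathcal N(X^*)$. Thus $H\succeq0$.

Furthermore, $\mathcal A(H)=0$, and $\mathcal Q(H)=0$ because $\tau_k\to0$. By (5), $0\le S^*\bullet H_k\le n\hat\mu_k/t_k\to0$, so $S^*\bullet H=0$. Since $S^\circ-S^*\in\mathcal R(\mathcal Q)+\mathcal R(\mathcal A^T)$, we conclude that $S^\circ\bullet H=0$. This is impossible, because $S^\circ\succ0$, $H\succeq0$ and $\|H\|_F=1$. ∎

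By Remark 3.1, part (a) contains [14, Theorem 4.4(b)].

### 4.2 Part II

We next consider the block diagonal preconditioner $\Phi^k=\mathrm{diag}(\mathcal H^k,M^k)$, where $M^k\asymp I_m$. It is the subject of [14, Theorem 4.1].

**Theorem 4.2.** *Under the hypotheses of Theorem 4.1, the moduli of the eigenvalues of $(\Phi^k)^{-1}\mathcal B^k$ lie in a fixed interval $[c_1,c_2]\subset(0,\infty)$ for large $k$ if and only if both (SO) and (CQ) hold.*

*Proof.* Apply Lemma 2.2 to $(\Phi^k)^{-1/2}\mathcal B^k(\Phi^k)^{-1/2}$. The condition on $\mathcal N(B)$ reads $\theta_1\ge c$, which is equivalent to (SO) by Theorem 4.1. So assume (SO). By (17), $N$ and $B$ are bounded, and the remaining condition is
$$\mathcal A(\mathcal D^k+I)^{-1}\mathcal A^T\succeq cI\quad\text{for large }k. \tag{18}$$
We show that (18) is equivalent to (CQ).

*(CQ) implies (18).* We first claim that $t_k:=\|S^k-S^*\|_F=O(\sqrt{\mu_k})$. Otherwise, along a subsequence, $t_k/\sqrt{\mu_k}\to\infty$ and $(S^k-S^*)/t_k\to G\ne0$. We have
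$$S^k-S^*=\mathcal Q(X^k-X^*)-\mathcal A^T(y^k-y^*)+O(\mu_k), \tag{19}$$
so (15) gives $G\in\mathcal R(\mathcal A^T)$. Lemma 3.1(b) and (12) give $X^*G=0$. Also, $G\succeq0$ on $\mathcal N(S^*)$. This contradicts (CQ), and the claim follows.

By the claim and (7), $d_i=O(1)$ for $i\le n-s$. If (18) fails, then along a subsequence there are unit vectors $z_k\to z$ such that
$$\sum_{i,j}\frac{\big((P^k)^T(\mathcal A^Tz_k)P^k\big)_{ij}^2}{1+d_id_j}\to0.$$
The denominators are bounded when $\min(i,j)\le r$ or $\max(i,j)\le n-s$. By Lemma 3.1(c), $G=\mathcal A^Tz$ then satisfies $X^*G=0$ and vanishes on $\mathcal N(S^*)$. This contradicts (CQ).

*(18) implies (CQ).* Let $G=\mathcal A^Tz$ be as in (CQ). By (18), the solution $H_k$ of $\mathcal A(H_k)=-z$ with least $(\mathcal D^k+I)$-norm satisfies $H_k\bullet\mathcal D^k(H_k)=O(1)$. By (3) and (4), for a small fixed $a>0$,
$$0\preceq Y_k:=X^k+a\sqrt{\mu_k}\,H_k\preceq2X^k.$$
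Partition matrices into $3\times3$ blocks along $\mathcal R(X^*)$, $\mathcal N(X^*)\cap\mathcal N(S^*)$ and $\mathcal R(S^*)$. By (15) and Lemma 3.1(b), $(Y_k)_{22}=O(\sqrt{\mu_k})$ and $(Y_k)_{33}=O(\mu_k)$. Since $Y_k\succeq0$, it follows that $(Y_k)_{23}=O(\mu_k^{3/4})$.

The first block row of $G$ is zero and $G_{22}\succeq0$. Hence $G\bullet Y_k\ge-O(\mu_k^{3/4})$. On the other hand,
$$G\bullet Y_k=z^T\mathcal A(Y_k-X^*)=-a\sqrt{\mu_k}\,\|z\|_2^2+O(\mu_k).$$
Therefore $z=0$. ∎

The same two conditions characterize robust isolated calmness of the KKT solution map [6].

### 4.3 Part III

The last class in [14] is $\Psi(\mathcal D^k)$, which ignores $\mathcal Q$. By Lemma 2.1, all its preconditioned eigenvalues are at least $1$.

**Theorem 4.3.** *Let Assumption A and (SO) hold, and let the iterates be admissible. If $\mathcal C$ contains no line, then the spectrum of $\Psi(\mathcal D^k)^{-1}\mathcal B^k$ is bounded. Otherwise its largest eigenvalue tends to infinity.*

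*Proof.* Suppose that, along a subsequence, $H_k\in\mathcal N(\mathcal A)$ has norm one, $H_k\to H$, and $H_k\bullet\mathcal D^k(H_k)\to0$. By (3), (16) and Lemma 3.1(c), $S^*H=0$ and $H$ vanishes on $\mathcal N(X^*)$. Thus $\pm H\in\mathcal C$. If $\mathcal C$ contains no line, it follows that $\mathcal D^k\succeq cI$ on $\mathcal N(\mathcal A)$. Then $\theta_j\le1+\|\mathcal Q\|/c$ for all $j$.

Now let $\pm H\in\mathcal C$ with $H\ne0$. By (SO), $H\bullet\mathcal Q(H)>0$. Given $\varepsilon>0$, take $J_\pm$ from Lemma 3.2 for $\pm H$. Put
$$t=\sqrt{\mu_k/\varepsilon},\qquad Y_\pm=X^*\pm tH+t^2J_\pm,\qquad H_k=\frac{Y_+-Y_-}{2t}.$$
Then $H_k\in\mathcal N(\mathcal A)$, $H_k\to H$, and $Y_\pm\succeq0$ for large $k$.

By (15) and (19), $S^k\bullet J_\pm\to S^*\bullet J_\pm\le\varepsilon$. With Lemma 3.1(b), this gives $S^k\bullet(Y_++Y_-)\le c\mu_k$ for large $k$, where $c$ does not depend on $\varepsilon$. By (4),
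$$\|\widetilde H_k\|_F\le\frac{S^k\bullet(Y_++Y_-)}{2t\sqrt{\gamma\mu_k}}\le\frac c2\sqrt{\varepsilon/\gamma}.$$
Hence $\liminf_k\theta_{\bar n-m}\ge4\gamma\,H\bullet\mathcal Q(H)/(c^2\varepsilon)$, and $\varepsilon$ is arbitrary. ∎

Table 1 collects these results.

**Table 1.** Conditions for a preconditioned spectrum bounded away from $0$ and $\infty$.

| Preconditioner | Sufficient in [14], on the central path | Necessary and sufficient, for admissible iterates |
|---|---|---|
| $\Psi(\mathcal H^k)$ | strict complementarity, definiteness | (SO) |
| $\Phi^k$ | the same, and primal nondegeneracy | (SO) and (CQ) |
| $\Psi(\mathcal D^k)$ | strict complementarity, dual nondegeneracy | given (SO): $\mathcal C$ contains no line |

## 5 Preconditioners that need no partition

The class (13) depends on the unknown rank $r$, and the results of Section 4 are asymptotic. A shift of $\mathcal D$ avoids both limitations. Fix $\sigma>0$ with $\sigma\ge\|\mathcal Q\|$. We say that *quadratic growth* holds, with constants $\alpha,t_0>0$, if

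$$f(Y)-f^*\ge\tfrac\alpha2\operatorname{dist}(Y,L(0))^2\quad\text{for all }Y\in L(t_0). \tag{20}$$

Let $q$ be the dimension of the solution set $L(0)$.

**Theorem 5.1.** *Consider $\Psi(\mathcal D+\sigma I)$ at a feasible $\gamma$-central iterate.*

*(a) For every $j$, we have $\theta_j\le1$ and*
$$\frac12\left(1+\frac{\gamma\sigma\,\omega_j(n\mu)^2}{12n^2\mu}\right)\le\frac1{\theta_j}\le1+\frac{\sigma\,\omega_j(n\mu)^2}{\gamma\mu}.$$

*(b) If (20) holds and $n\mu\le t_0$, then $\theta_j\ge1/\kappa_0$ for all $j>q$, where*
$$\kappa_0=1+\frac{8n\sigma}{\gamma\alpha}.$$
*In particular, if $q=0$, the whole spectrum lies in $[1/\kappa_0,1]$.*

*Proof.* (a) On $\mathcal N(\mathcal A)$,
$$\mathcal K\preceq\mathcal D+\sigma I\preceq\mathcal K+\sigma I\preceq2(\mathcal D+\sigma I).$$
The Courant–Fischer theorem gives $\theta_j\le1$ and $\ell_j/(\ell_j+\sigma)\le\theta_j\le2\ell_j/(\ell_j+\sigma)$. Now apply (10).

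(b) A subspace of dimension $j>q$ contains a direction orthogonal to $L(0)-L(0)$. By (20), an element of $L(n\mu)-L(n\mu)$ in that direction has norm at most $2\sqrt{2n\mu/\alpha}$. So $\omega_j(n\mu)^2\le8n\mu/\alpha$, and (a) applies. ∎

### 5.1 A preconditioner with two symmetrized Kronecker products

To apply $\Psi(\mathcal H)^{-1}$ one factors $\mathcal A\mathcal H^{-1}\mathcal A^T$. As explained in [14, Section 4.3], sparsity in $\mathcal A$ is best exploited when $\mathcal H^{-1}$ is a short sum of symmetrized Kronecker products. The construction there has three terms and uses the partition.

Take any $\bar d$ with $d_n\le\bar d\le\|W^{-1}\|_F$, and define

$$\mathcal G=U\circledast I+V\circledast V,\qquad U=(\sigma I+\bar d\,W^{-1})^{-1},\qquad V=(\sqrt\sigma\,I+W^{-1})^{-1}.$$

Given $W^{-1}$, this requires only two inversions of order $n$. For nearest correlation matrix problems, where $\mathcal A$ extracts the diagonal, $\mathcal A\mathcal G\mathcal A^T$ is the diagonal part of $U$ plus the entrywise square of $V$.

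**Theorem 5.2.** *Let $\chi=\max_i\min\{d_i\bar d/\sigma,\ \sqrt\sigma/d_i\}$. At every iterate,*
$$\frac1{2+2\chi}(\mathcal D+\sigma I)^{-1}\preceq\mathcal G\preceq2(\mathcal D+\sigma I)^{-1}. \tag{21}$$
*Along an admissible sequence, the spectrum of $\Psi((\mathcal G^k)^{-1})^{-1}\mathcal B^k$ lies in $(0,2]$. It is bounded away from $0$ if and only if (SO) holds.*

*Proof.* In the basis $P$, the operator $\mathcal G$ multiplies entry $(i,j)$ by
$$g_{ij}=\tfrac12(u_i+u_j)+v_iv_j,\qquad u_i=\frac1{\sigma+\bar dd_i},\quad v_i=\frac1{\sqrt\sigma+d_i}.$$
Each of $u_i$, $u_j$ and $v_iv_j$ is at most $1/(\sigma+d_id_j)$. This gives the upper bound in (21).

If $d_i\bar d\le\chi\sigma$ or $d_j\bar d\le\chi\sigma$, then $g_{ij}\ge1/(2\sigma(1+\chi))$. Otherwise $d_i,d_j\ge\sqrt\sigma/\chi$, and so
$$(\sqrt\sigma+d_i)(\sqrt\sigma+d_j)\le\sigma+(1+2\chi)d_id_j.$$
The lower bound in (21) follows in both cases.

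The upper bound gives $\theta_j\le2$ and $\theta_1\le2\ell_1/\sigma$. If (SO) fails, then $\ell_1\to0$ by Theorem 3.1 and Proposition 3.1(b).

If (SO) holds, then $d_i\bar d=O(1)$ for $i\le r$ by Lemma 3.1(c), and $d_i\ge c$ for $i>r$ by (16). So $\chi$ is bounded, and $(\mathcal G^k)^{-1}\asymp\mathcal D^k+I$. The proof of Theorem 4.1(a) showed that $\mathcal D^k+I\asymp\mathcal K^k$ on $\mathcal N(\mathcal A)$. ∎

### 5.2 Multiple optimal solutions

Condition (SO) forces $q=0$. Quadratic growth (20) allows $q>0$, and it always holds under strict complementarity. This is known (compare [12]), and we recall the argument.

Let $Y\in L(t_0)$ and $t=f(Y)-f^*$. By (5) and (12), $Y-X^*$ is within $O(\sqrt t)$ of a matrix $H$ in the subspace defined by $\mathcal A(H)=0$, $\mathcal Q(H)=0$ and $S^*H=0$. If $r+s=n$, then $\mathcal R(H)\subset\mathcal R(X^*)$, so $X^*+H\succeq-\tau X^*$ with $0\le\tau=O(\sqrt t)$. The matrix $X^*+H/(1+\tau)$ is then optimal, and it lies within $O(\sqrt t)$ of $Y$.

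Under (20) the spectrum has just two clusters, so a polynomial filter of the familiar kind [2] applies. Let $\mathcal K_0$ and $\mathcal H_0$ be the compressions of $\mathcal K$ and $\mathcal D+\sigma I$ to $\mathcal N(\mathcal A)$. For $\mu<1$, put

$$\mathcal F=\Big(I+\mu^{-1}\big(I-\mathcal H_0^{-1}\mathcal K_0\big)^p\Big)\mathcal H_0^{-1},\qquad p=\lceil\kappa_0\ln(1/\mu)\rceil.$$

This operator is self-adjoint and positive definite. Applying it takes $p$ evaluations of $\mathcal Q$ and $p+1$ solves with $\Psi(\mathcal D+\sigma I)$.

**Theorem 5.3.** *Suppose that (20) holds and that the iterates are feasible and admissible. Then $\Psi(\mathcal D^k+\sigma I)^{-1}\mathcal B^k$ has exactly $q$ eigenvalues of order $\Theta(\mu_k)$, and the others lie in $[1/\kappa_0,1]$ for large $k$. The spectrum of $\mathcal F^k\mathcal K_0^k$ lies in a fixed interval $[c_1,c_2]\subset(0,\infty)$ for large $k$.*

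*Proof.* For $j\le q$ and large $k$, we have $0<\omega_q(0)\le\omega_j(n\mu_k)\le\omega_1(t_0)$. The first claim therefore follows from Theorem 5.1.

The eigenvalues of $\mathcal F^k\mathcal K_0^k$ are $\theta_j+\theta_j\mu_k^{-1}(1-\theta_j)^p$. For $j>q$ we have $(1-\theta_j)^p\le\mu_k$, so these lie in $[1/\kappa_0,2]$. For $j\le q$ we have $p\theta_j\to0$, so they are $\Theta(1)$. ∎

A bounded number of evaluations of $\mathcal Q$ cannot achieve this uniformly in the dimension. To see this, let $\mathcal V\subset\mathcal S^n$ consist of the matrices $\begin{bmatrix}0&x^T\\x&0\end{bmatrix}$ with $x\in\mathbb R^{n-1}$. Consider

$$\min\{\tfrac12X\bullet\mathcal Q(X):\ X-I\in\mathcal V,\ X\succeq0\}, \tag{22}$$

where $\mathcal R(\mathcal Q)\subset\mathcal V$ and the nonzero eigenvalues of $\mathcal Q$ lie in $[1/4,9/4]$.

The feasible set is a ball in $I+\mathcal V$ centered at $I$, so (20) holds with $\alpha=1/4$. The pair $X^*=I$, $S^*=0$ is strictly complementary. The central path is $X=I$, $S=\mu I$, and there $\mathcal K_0=\mathcal Q+\mu I$ on $\mathcal V=\mathcal N(\mathcal A)$. Fix $E_1\in\mathcal V$ of norm one.

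**Theorem 5.4.** *Let $\mu>0$ and $n\ge2p+4$. Suppose that a deterministic procedure accesses $\mathcal Q$ only through $p$ evaluations. Suppose also that, for every problem (22), it returns $H\in\mathcal V$ that solves $\mathcal K_0(H)=E_1$ with relative error at most $1/2$ in the $\mathcal K_0$-norm. Then $p\ge\log_4\frac1{10\mu}$.*

*Proof.* We use the resisting oracle technique of Nemirovsky and Yudin [9]. For orthonormal $E_1,\dots,E_{p+2}\in\mathcal V$, define $\mathcal Q$ by
$$H\bullet\mathcal Q(H)=\sum_{i=1}^{p+1}\big(h_{i+1}-\tfrac12h_i\big)^2,\qquad h_i=E_i\bullet H.$$
The underlying bidiagonal matrix has singular values in $[1/2,3/2]$, so $\mathcal Q$ is allowed in (22).

Count the output as query $p+1$. After seeing query $i$, choose $E_{i+1}$ orthogonal to $E_1,\dots,E_i$ and to the first $i$ queries. This is possible because $\dim\mathcal V\ge2p+3$. The answer to query $i$ depends only on $E_1,\dots,E_{i+1}$, so the answers are consistent.

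The output $H$ has $h_{p+2}=0$. Hence $-h_1=\sum_{i=1}^{p+1}2^i(h_{i+1}-h_i/2)$. By the Cauchy–Schwarz inequality, $h_1^2\le\frac13 4^{p+2}\|H\|_{\mathcal K_0}^2$. With $H^*=\mathcal K_0^{-1}(E_1)$, the accuracy requirement gives
$$\tfrac34\|H^*\|_{\mathcal K_0}^2\le\|H^*\|_{\mathcal K_0}^2-\|H-H^*\|_{\mathcal K_0}^2=2h_1-\|H\|_{\mathcal K_0}^2\le\tfrac134^{p+2}.$$
The matrix $Z=\sum_{i=1}^{p+2}2^{1-i}E_i$ satisfies $\mathcal Q(Z)=0$, $E_1\bullet Z=1$ and $\|Z\|_F^2\le4/3$. So $\|H^*\|_{\mathcal K_0}^2\ge3/(4\mu)$. It follows that $4^p\ge27/(256\mu)>1/(10\mu)$. ∎

## 6 Examples

The first two examples are weighted nearest correlation matrix problems with some zero weights. Their constraints are $X_{ii}=1$ and $X\succeq0$. In both, the objective is written with its constant term, the gradient vanishes at the solution, and $S^*=0$ is the only optimal slack.

**Example 1 (a bounded spectrum without strict complementarity).** Let $n=3$ and $f=(1-X_{12})^2+(1-X_{23})^2$. Then $X^*$ is the all-ones matrix, so $r+s=1$.

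The space $\mathcal N(\mathcal A)\cap\mathcal N(\mathcal Q)$ is spanned by the matrix of the form $v\mapsto2v_1v_3$. This form has opposite signs at $(1,0,-1)$ and $(1,-2,1)$, which both lie in $\mathcal N(X^*)$. So (SO) holds, and Theorems 4.1(a) and 5.2 give bounded spectra. The strong second-order condition fails, since for $S^*=0$ it requires $\mathcal Q\succ0$ on $\mathcal N(\mathcal A)$.

**Example 2 (uniqueness and definiteness are not enough).** Let $n=4$ and
$$f=(1-X_{12})^2+(1-X_{34})^2+X_{23}^2+X_{14}^2.$$
Write $X$ as the Gram matrix of unit vectors $u_1,\dots,u_4$. The unique solution has $u_1=u_2\perp u_3=u_4$. A matrix with range in $\mathcal R(X^*)$ is determined by its entries $12$, $34$ and $23$. So the definiteness hypothesis of [14] holds, even with $\rho=0$.

On $L(t)$ we have $\|u_1-u_2\|_2^2\le2\sqrt t$, so $X_{13}$ and $X_{24}$ are $O(t^{1/4})$. Planar vectors at angles $0,\ \phi,\ \phi+\pi/2,\ \pi/2$ give $f=2(1-\cos\phi)^2$ and $X_{13}=-\sin\phi$. Hence $\omega_1(t)=\Theta(t^{1/4})$. By (14), the smallest preconditioned eigenvalue is $\Theta(\sqrt{\mu_k})$ for every choice in (13). Simply deleting strict complementarity from [14, Theorem 4.4(b)] would therefore make it false.

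**Example 3 (the factor $n$ in $\kappa_0$ is needed).** Constrain $X$ to equal $\mathrm{diag}(x_1,\dots,x_{n-2},u,v)$ with $u+v=(n-2)^{-1/2}\sum_ix_i$. Let $f=\frac12\|x\|_2^2$ and $\sigma=1$. Feasible points satisfy $\|X\|_F^2\le2\|x\|_2^2$, so $q=0$ and (20) holds with $\alpha=1/2$.

On the central path, $u=v=\sqrt{n\mu}/2$. The direction $\mathrm{diag}(0,\dots,0,1,-1)$ shows that $1/\theta_1\ge1+n/4$, while $\kappa_0=1+16n$.

## 7 Conclusion

For strictly feasible QSDPs and admissible iterates, the constraint preconditioners in (13) keep the spectrum in a fixed positive interval exactly when the second-order sufficient condition holds. Otherwise the diameter of the level sets determines how fast the smallest eigenvalue decays. The same criterion governs a two-term Kronecker preconditioner that does not use the optimal rank.

These are spectral results in exact arithmetic. We have not studied rounding errors, and the practical performance of the preconditioners of Section 5 remains to be tested.

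## References

[1] F. Alizadeh, J.-P. A. Haeberly, and M. L. Overton, *Complementarity and nondegeneracy in semidefinite programming*, Math. Program., 77 (1997), pp. 111–128.

[2] O. Axelsson, *Iterative Solution Methods*, Cambridge University Press, 1994.

[3] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, 2000.

[4] F. Brezzi, *On the existence, uniqueness and approximation of saddle-point problems arising from Lagrangian multipliers*, RAIRO Anal. Numér., 8 (1974), pp. 129–151.

[5] H.-M. Chiu and R. Y. Zhang, *Well-conditioned primal-dual interior-point method for accurate low-rank semidefinite programming*, arXiv:2407.14013.

[6] C. Ding, D. Sun, and L. Zhang, *Characterization of the robust isolated calmness for a class of conic programming problems*, SIAM J. Optim., 27 (2017), pp. 67–90.

[7] N. I. M. Gould, M. E. Hribar, and J. Nocedal, *On the solution of equality constrained quadratic programming problems arising in optimization*, SIAM J. Sci. Comput., 23 (2001), pp. 1376–1395.

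[8] C. Keller, N. I. M. Gould, and A. J. Wathen, *Constraint preconditioning for indefinite linear systems*, SIAM J. Matrix Anal. Appl., 21 (2000), pp. 1300–1317.

[9] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[10] Y. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, 1994.

[11] T. Okuno, *Analysis of the primal-dual central path for nonlinear semidefinite optimization without the nondegeneracy condition*, arXiv:2210.00838.

[12] J. F. Sturm, *Error bounds for linear matrix inequalities*, SIAM J. Optim., 10 (2000), pp. 1228–1248.

[13] D. Sun, *The strong second-order sufficient condition and constraint nondegeneracy in nonlinear semidefinite programming and their implications*, Math. Oper. Res., 31 (2006), pp. 761–776.

[14] K.-C. Toh, *An inexact primal-dual path following algorithm for convex quadratic SDP*, Math. Program., 112 (2008), pp. 221–254. Numbering follows the preprint of May 22, 2006.

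[15] K.-C. Toh and M. Kojima, *Solving some large scale semidefinite programs via the conjugate residual method*, SIAM J. Optim., 12 (2002), pp. 669–691.

[16] K.-C. Toh, R. H. Tütüncü, and M. J. Todd, *Inexact primal-dual path-following algorithms for a special class of convex quadratic SDP and related problems*, Pac. J. Optim., 3 (2007), pp. 135–164.

[17] Z. Xiong and R. M. Freund, *The role of level-set geometry on the performance of PDHG for conic linear optimization*, arXiv:2406.01942.

[18] R. Y. Zhang and J. Lavaei, *Modified interior-point method for large-and-sparse low-rank semidefinite programs*, arXiv:1703.10973.
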